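# Sharp residual rates of Halpern's iteration for nonspreading and generalized hybrid mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $T$ is a generalized hybrid self-mapping of a closed convex set $C$ in a real Hilbert space $H$, that $T$ has a fixed point, and that $R$ is the distance from $u\in C$ to the fixed point set. We prove that Halpern's iteration $x_1=u$, $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ with $\alpha_n=1/(n+1)$ satisfies
$$\|x_n-Tx_n\|=O(Rn^{-3/4}).$$
The exponent is exact. For one explicit nonspreading mapping of $\ell^2$ and one point $u$, the residual is at least $Rn^{-3/4}$ for all $n$ and all choices of $\{\alpha_n\}$, including adaptive ones.

We then determine what is gained by using $\beta I+(1-\beta)T$, $0\le\beta\le\frac12$, in place of $T$. For nonspreading mappings and the best prescribed $\{\alpha_n\}\subset[0,1)$, the worst case of the smallest of the first $N$ residuals equals, up to absolute constant factors,
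$$\frac RN\sqrt{\min\{\sqrt N,\ \dim H,\ 1/\beta\}}.$$
A corresponding formula holds for $\lambda$-hybrid mappings. In infinite dimensions, no prescribed anchoring and averaging parameters in $[0,1)$ make the last residual $O(R/N)$ for all nonspreading mappings. We give applications to strong convergence and to equilibrium problems.

**MSC:** 47H09; 47H10; 47J25

**Keywords:** nonspreading mapping; generalized hybrid mapping; Halpern iteration; asymptotic regularity; maximum principle; equilibrium problem

## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H\ne\{0\}$, and $F(T)$ is the fixed point set of $T:C\to C$. Following Kocourek, Takahashi and Yao [1], we say that $T$ is $(\mu,\nu)$-*generalized hybrid*, where $\mu,\nu\in\mathbb R$, if
$$\mu\|Tx-Ty\|^2+(1-\mu)\|x-Ty\|^2\le\nu\|Tx-y\|^2+(1-\nu)\|x-y\|^2,\quad\forall x,y\in C.\tag{1.1}$$
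For $(\mu,\nu)=(1+c,c)$ with $c\ge0$, this reads
$$\|Tx-Ty\|^2\le\|x-y\|^2+2c\langle x-Tx,y-Ty\rangle,\quad\forall x,y\in C.\tag{1.2}$$
These are the $\lambda$-hybrid mappings of [2], with $\lambda=1-c$. The values $c=0$, $\frac12$ and $1$ give the nonexpansive, hybrid [3] and nonspreading [4] mappings. When $c>0$, the mapping may be discontinuous.

The basic result on Halpern's iteration [5] is due to Wittmann.

**Theorem 1** ([6]) *Suppose that $T:C\to C$ is nonexpansive and $F(T)\neq\emptyset$. If $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then the sequence*
$$x_1=u\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n\tag{1.3}$$
*converges strongly to the point $P_{F(T)}u$ of $F(T)$ nearest to $u$.*

Kurokawa and Takahashi [7] treated nonspreading mappings by replacing $Tx_n$ with a Cesàro mean, and they asked whether Theorem 1 itself holds for such mappings. Takahashi, Wong and Yao responded with an averaged iteration; see also [9, 10].

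**Theorem 2** ([8]) *Suppose that $T:C\to C$ is generalized hybrid, $F(T)\ne\emptyset$ and $u,x_1\in C$. If $\{a_n\},\{b_n\}\subset(0,1)$, $a_n\to0$, $\sum a_n=\infty$ and $0<\liminf b_n\le\limsup b_n<1$, then*
$$x_{n+1}=b_nx_n+(1-b_n)\{a_nu+(1-a_n)Tx_n\}$$
*converges strongly to $P_{F(T)}u$.*

When started at $u$, both iterations have the form
$$x_1=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\{\beta_nx_n+(1-\beta_n)Tx_n\}.\tag{1.4}$$
We measure their speed by the residual $\|x_n-Tx_n\|$, relative to $R=\operatorname{dist}(u,F(T))$. For nonexpansive mappings, Sabach and Shtern [11] obtained the order $1/n$, and Lieder found the exact bound.

**Theorem 3** ([12]) *If $T$ is nonexpansive, $F(T)\ne\emptyset$ and $\alpha_n=1/(n+1)$, then (1.3) satisfies $\|x_n-Tx_n\|\le2R/n$.*

Park and Ryu [13] proved that this bound is optimal. There are also sharp results for nonexpansive and Lipschitz mappings in normed spaces [14, 15], and rates for variants of (1.3) [16]. These results rest on a Lipschitz inequality. We know of no earlier determination of the rate for nonspreading mappings, with or without averaging.

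In this paper, we show that this rate has a different exponent. For nonspreading mappings in infinite dimensions and the iteration (1.3),
$$n^{-3/4}\le\inf_{\{\alpha_k\}}\ \sup_{T,u}\ \frac{\|x_n-Tx_n\|}{R}\le12\,n^{-3/4}.$$
The upper bound extends, with a constant depending on $(\mu,\nu)$, to all generalized hybrid self-mappings with a fixed point (Theorems 9 and 10).

We also identify the role of the averaging in Theorem 2. It is not needed for strong convergence when $T$ is nonspreading (Theorem 13), but it changes the rate. Consider the class (1.2), a constant $\beta_n=\beta\in[0,\frac12]$ and the best prescribed $\{\alpha_n\}\subset[0,1)$. Then the smallest of the first $N$ residuals has worst-case order
$$\frac RN\sqrt{1+\min\{\sqrt{cN},\ \dim H,\ c/\beta\}},$$
uniformly for $c$ in a bounded interval (Theorem 11). Thus a fixed amount of averaging, or a fixed finite dimension, restores the order $1/N$ for the best iterate. For the last iterate and nonspreading mappings in infinite dimensions, no prescribed parameters in $[0,1)$ restore it (Theorem 12).

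Recursions for the distances between all pairs of iterates have been used for Mann's iteration [17] and for Picard iterates of mappings of nonspreading type [18]. Our main step is a change of variables which turns the recursion for Halpern's iterates into a discrete heat inequality whose source term can be absorbed.

## 2 Preliminaries

We write $X\lesssim Y$ if $X$ is at most $Y$ times a positive constant depending only on an upper bound $c_0\ge1$ for $c$. A quotient with denominator $0$ is read as $\infty$. For $x,g,x',g'\in H$, put
$$s_c=s_c(x,g;x',g')=2\langle x-x',g-g'\rangle-\|g-g'\|^2+2c\langle g,g'\rangle .$$
Expanding the squares gives
$$s_c=\|x-x'\|^2-\|(x-g)-(x'-g')\|^2+2c\langle g,g'\rangle,\tag{2.1}$$
$$(1+c)s_c=\|x-x'\|^2+c(1+c)(\|g\|^2+\|g'\|^2)-\|x-x'-(1+c)(g-g')\|^2,\tag{2.2}$$
$$s_1=2\langle(x-g)-(x'-g'),g-g'\rangle+\|g\|^2+\|g'\|^2.\tag{2.3}$$
By (2.1), condition (1.2) says that $s_c(x,x-Tx;y,y-Ty)\ge0$. We also use
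$$2\langle x-y,v-w\rangle=\|x-w\|^2+\|y-v\|^2-\|x-v\|^2-\|y-w\|^2.\tag{2.4}$$

Let $T:C\to C$ be generalized hybrid with $F(T)\ne\emptyset$. The following facts are known; see [1] and [8, Section 2].

- $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(T)$, and $F(T)$ is closed and convex.
- The Cesàro means of every orbit $\{T^nx\}$ converge weakly to a fixed point.
- If $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $z\in F(T)$.

Our first lemma reduces (1.1) to (1.2).

**Lemma 4** *A $(\mu,\nu)$-generalized hybrid mapping $T:C\to C$ with $F(T)\ne\emptyset$ satisfies (1.2), where $c=\frac{\mu+\nu-1}{1+\mu-\nu}$ if the numerator and denominator are both positive, and $c=0$ otherwise.*

*Proof* We may assume $T\ne I$. Put $G=I-T$, $\rho=\mu-\nu$ and $P(x,y)=\|Tx-y\|^2-\|x-y\|^2$. Then (1.1) becomes
$$P(y,x)+\rho P(x,y)\le2\mu\langle Gx,Gy\rangle.\tag{2.5}$$
Exchanging $x$ and $y$ and adding, we get
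$$(1+\rho)(\|Tx-Ty\|^2-\|x-y\|^2)\le2(\mu+\nu-1)\langle Gx,Gy\rangle.\tag{2.6}$$
Taking $x=y\notin F(T)$ shows that $\mu+\nu\ge1$. This settles the case $\rho>-1$.

Let $\rho\le-1$. Using (2.5) with a fixed point $p$ in either position, we obtain $\|Tx-p\|=\|x-p\|$ for all $x$. Take any $y_0\in C$ and put $y_n=T^ny_0$.

Suppose first that $\mu>0$. Move the origin to the weak limit of the Cesàro means of $\{y_n\}$. Then $\|Tx\|=\|x\|$ and $2\langle Gx,x\rangle=\|Gx\|^2$ for all $x$.

If $\rho=-1$, then (2.6) gives $\langle Gx,Gy\rangle\ge0$, and so $\langle Gy_0,y_0-y_n\rangle\ge\|Gy_0\|^2$ for $n\geq1$. Taking means yields $Gy_0=0$.

If $\rho<-1$, put $t=-\mu/(1+\rho)>0$ and
$$\tilde P(x,y)=P(x,y)+2t\langle Gx,Gy\rangle=2\langle Gx,y+tGy\rangle .$$
By (2.5), $\tilde P(x,y)\le|\rho|\tilde P(y,x)\le\rho^2\tilde P(x,y)$, and hence $\tilde P\ge0$. Summing $\tilde P(y_j,y_n)$ over $j<n$, we get
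$$\langle y_0,y_n+tGy_n\rangle\ge\langle y_n,y_n+tGy_n\rangle\ge\|y_0\|^2 .$$
Taking means yields $y_0=0\in F(T)$. In both cases the arbitrary point $y_0$ is fixed, contrary to $T\neq I$.

Therefore $\mu\le0$. Put $r_n=\|Gy_n\|^2$, which is a bounded sequence. Inequality (1.1) for $(y_n,y_{n+1})$ gives
$$(1-\mu)\|y_n-y_{n+2}\|^2+(\mu+\nu-1)r_n\le|\mu|(r_{n+1}-r_n).$$
If $\mu=0$, then $T^2=I$ and $\nu=1$, and (1.1) for $(Tx,y)$ says that $T$ is nonexpansive. If $\mu<0$, then $\{r_n\}$ is nondecreasing, so $y_n-y_{n+2}\to0$ and, since $T\ne I$, $\mu+\nu=1$. Now $1+\rho=2\mu<0$, and (2.6) shows that $T$ does not decrease distances. Hence $T^2=I$ and $T$ is an isometry. □

For a real array $\{\Phi_{m,n}\}_{0\le m\le n\le N}$, define
$$L\Phi_{m,n}=(1+c)\Phi_{m,n}-c\Phi_{m-1,n}-c\Phi_{m,n-1}-(1-c)\Phi_{m-1,n-1}\qquad(1\le m<n),$$
$$D\Phi_{m,n}=(1+c)\Phi_{m,n}-c\Phi_{m,n-1}\qquad(0\le m<n).$$
One may view $L$ as a heat operator with time variable $m+n$ and space variable $n-m$.

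**Lemma 5** *Let $c,A,B\ge0$ and $K=\max\{1,\sqrt{cN}\}$. Suppose that $L\Phi_{m,n}\le cA$, $\Phi_{n,n}\le0$ and $D\Phi_{0,n}\le B$ wherever these are defined. Then*
$$\Phi_{m,n}\le3AK(n-m)+B,\qquad0\le m\le n\le N.$$

*Proof* First let $A=B=0$. We show by induction on $m$ that $D\Phi\le0$ and $\Phi\le0$ in row $m$. In each row, the first inequality and $\Phi_{m,m}\le0$ imply the second. The first holds in row $0$, and it passes to the next row because
$$(1+c)D\Phi_{m,n}=(1+c)L\Phi_{m,n}+cD\Phi_{m-1,n}+\Phi_{m-1,n-1}.$$

In general, put $k=n-m$, $\xi=1-1/K$ and $\psi_{m,n}=(N+m+n)(1-\xi^k)$, with $0^0=1$. Then
$$L\psi_{m,n}=2(1-\xi^k)+c(N+m+n-1)K^{-2}\xi^{k-1}\ge1,$$
since either $\xi=0$ or $K^2=cN$. Moreover, $\psi_{n,n}=0$, $D\psi_{0,n}\ge0$ and $c\psi_{m,n}\le3cNk/K\le3Kk$. Apply the first case to $\Phi-cA\psi-B$. □

The next lemma is a form of the rank inequality of Fan and Hoffman [19].

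**Lemma 6** *A square matrix $S$ with nonnegative entries satisfies $\bigl(\sum_i\sqrt{S_{ii}}\bigr)^2\le(\operatorname{rank}S)\sum_{i,j}S_{ij}$.*

*Proof* Divide each nonzero row by its sum $r_i$. The eigenvalues of the resulting matrix have modulus at most $1$, and at most $\operatorname{rank}S$ of them are nonzero. Taking the trace gives $\sum_{r_i>0}S_{ii}/r_i\le\operatorname{rank}S$. Now use the Cauchy–Schwarz inequality. □

For lower bounds we use the familiar method of constructing finitely many iterates and extending them to a mapping; compare [12]. Fix $N$ and $\{\alpha_n\},\{\beta_n\}\subset[0,1)$. A *trajectory* with anchor $u$ is a family $(x_n,g_n)_{0\le n\le N}$ such that
$$x_0=g_0=0,\qquad x_1=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\{x_n-(1-\beta_n)g_n\}\quad(1\le n<N).$$
Its *slacks* are the numbers $s_{m,n}=s_c(x_m,g_m;x_n,g_n)$, $0\le m<n\le N$. An orthogonal sum of trajectories is a trajectory, and the slacks add.

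**Lemma 7** *Suppose that a trajectory in $H$ with anchor $u$ has positive slacks. Then there is $T:H\to H$ satisfying (1.2) and $T0=0$ for which the $n$th residual of (1.4) is at least $\frac12\|g_n\|$ for $1\le n\le N$.*

*Proof* Since $s_{0,n}>0$, both $x_n$ and $g_n$ are nonzero for $n\ge1$. Perturb $g_1,\dots,g_{N-1}$ in turn, recomputing the later points each time. As $(1-\alpha_n)(1-\beta_n)>0$, arbitrarily small perturbations make $x_0,\dots,x_N$ distinct. We choose them so that the slacks stay positive and each $\|g_n\|$ keeps at least half of its value.

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Put $\hat x_n=(x_n,\sqrt{c(1+c)}\,\|g_n\|e_n)$, and put $\hat x=(x,0)$ for all other $x\in H$. By (2.2), the assignment $\hat x_n\mapsto x_n-(1+c)g_n$ is nonexpansive. By the Kirszbraun–Valentine theorem [20], it has a nonexpansive extension $V:H\oplus\mathbb R^{N+1}\to H$. Define $Tx=(cx+V\hat x)/(1+c)$. Then $x_n-Tx_n=g_n$, and
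$$\|V\hat x-V\hat y\|^2\le\|x-y\|^2+c(1+c)(\|x-Tx\|^2+\|y-Ty\|^2)$$
for all $x,y\in H$. By (2.2), this is (1.2). □

We need one elementary example. Let $\|u\|=1$, let $P$ be the metric projection onto the segment $[0,\varepsilon u]$, where $\varepsilon>0$, and put $T_\varepsilon=I-P$. Since $P$ is firmly nonexpansive and $\langle Px,Py\rangle\ge0$, the mapping $T_\varepsilon$ satisfies (1.2) for every $c\ge0$. It fixes $0$, and its iterates (1.4) are $x_n=t_nu$ with $t_n\in[0,1]$ and
$$\|x_n-T_\varepsilon x_n\|=\min\{t_n,\varepsilon\},\qquad1-t_{n+1}\le(1-\alpha_n)\{1-t_n+\varepsilon(1-\beta_n)\}.\tag{2.7}$$
For $\varepsilon=1/N$ we get $t_n\ge1/N$ for $n\le N$. In $\mathbb R$, with $u=1$, this gives the *basic trajectory*. It satisfies
$$g_n=1/N,\quad s_{0,n}\ge1/N^2\quad(n\geq1),\qquad s_{m,n}=2c/N^2\quad(1\le m<n).\tag{2.8}$$

## 3 Rate of convergence theorems

We state the main estimate for sequences, so that it also applies to inexact iterations.

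**Lemma 8** *Let $c,\varepsilon\ge0$, $\bar c=\max\{1,c\}$, $d=\dim H\le\infty$ and $u,p\in H$. Suppose that $x_1=u$ and that, for all $m,n\ge1$,*
$$x_{n+1}=\frac{u+n(x_n-g_n)}{n+1},\qquad\|x_n-g_n-p\|\le\|x_n-p\|,$$
$$s_{m,n}:=s_c(x_m,g_m;x_n,g_n)\ge\varepsilon(\|g_m\|^2+\|g_n\|^2).$$
*Then, for every $N\ge1$,*
$$N\|g_N\|\le12\,\bar c^{\,2}\,\|u-p\|\max\{1,(cN)^{1/4}\},\tag{3.1}$$
$$\frac1N\sum_{n=1}^Nn\|g_n\|\lesssim\|u-p\|\sqrt{1+\min\{\sqrt{cN},\,d,\,c/\varepsilon\}}.\tag{3.2}$$

*Proof* If $u=p$, all $g_n$ vanish. So we may assume $u=0$ and $\|p\|=1$. Let $K=\max\{1,\sqrt{cN}\}$.

*Step 1: A change of variables.* Put $y_n=x_n-g_n$, $Y_0=0$ and $Y_n=ny_n$. Then $nx_n=Y_{n-1}$ and $z_n:=ng_n=Y_{n-1}-Y_n$. Define
$$q_n=n(\|y_n\|^2-\|x_n\|^2),\qquad Q_n=\sum_{j=1}^nq_j,\qquad Q_0=0,$$
$$E_{m,n}=\|Y_m-Y_n\|^2,\qquad W_{m,n}=E_{m,n}-(n-m)(Q_n-Q_m).$$
Both arrays are symmetric and vanish on the diagonal. Apply the identity
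$$mn\|v-w\|^2=\|mv-nw\|^2-(n-m)(n\|w\|^2-m\|v\|^2)$$
to $(x_m,x_n)$ and to $(y_m,y_n)$. By (2.1), we obtain for all $m,n\ge1$
$$mn\,s_{m,n}=W_{m-1,n-1}-W_{m,n}+2c\langle z_m,z_n\rangle.\tag{3.3}$$
From (2.4) and the definition of $W$,
$$2\langle z_m,z_n\rangle=W_{m-1,n}+W_{m,n-1}-W_{m,n}-W_{m-1,n-1}+q_m+q_n.$$
Since $s_{m,n}\ge0$, it follows that
$$LW_{m,n}\le c(q_m+q_n).\tag{3.4}$$

In row $0$ we have $W_{0,n}=\|Y_n\|^2-nQ_n$ and $W_{0,n}-W_{0,n-1}=-Q_{n-1}$. By induction, $W_{0,n}\le W_{0,n-1}\le0$ and $Q_n\ge0$. Hence $DW_{0,n}\le0$.

Finally, $\|y_n-p\|\le\|x_n-p\|$ means that $q_n\le2\langle p,Y_n-Y_{n-1}\rangle$. Summing, we get
$$Q_n-Q_m\le2\sqrt{E_{m,n}},\qquad m\le n.\tag{3.5}$$

*Step 2: Absorbing the source term.* Put
$$b_n=\max_{0\le m\le n}\{Q_n-Q_m-4(n-m)\},\qquad M=\max_{n\le N}b_n.$$
Then $b_0=0$, $b_n\ge0$ and $q_n\le4+b_n-b_{n-1}$. Consider $\Phi_{m,n}=W_{m,n}-c(b_m+b_n)$. The operator $L$ maps the array $b_m+b_n$ to $(b_m-b_{m-1})+(b_n-b_{n-1})$. Thus (3.4) gives $L\Phi\le8c$. Also $\Phi_{n,n}\le0$ and $D\Phi_{0,n}\le c^2b_{n-1}\le c^2M$. Writing $k=n-m$, we obtain from Lemma 5
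$$W_{m,n}\le24Kk+c(2+c)M,\qquad0\le m\le n\le N.\tag{3.6}$$

If $M>0$, choose $m<n\le N$ with $Q_n-Q_m=4k+M$. By (3.5),
$$(4k+M)^2\le4E_{m,n}=4k(4k+M)+4W_{m,n}.$$
Together with (3.6), this gives $4kM+M^2\le96Kk+4c(2+c)M$. Therefore
$$M\le\max\{24K,\,4c(2+c)\}\le24\bar c^{\,2}K.$$

Returning to (3.6), we have $W_{m,n}\le96\bar c^{\,4}Kk$ for all $0\le m\le n\le N$. By (3.5), $E_{m,n}\le2k\sqrt{E_{m,n}}+W_{m,n}$, and hence
$$\sqrt{E_{m,n}}\le2k+10\bar c^{\,2}\sqrt{Kk}.\tag{3.7}$$
The case $k=1$ gives $\|z_n\|\le12\bar c^{\,2}\sqrt K$ for $n\le N$. This proves (3.1), and also (3.2) when $cN<1$.

*Step 3: Summation over blocks.* Let $cN\ge1$, so that $K^2=cN$. Put $\ell=\min\{N,\lfloor K\rfloor\}$; then $\ell\le K\lesssim\ell$. Since $W_{m,n}\ge-2k\sqrt{E_{m,n}}$ by (3.5), Step 2 shows that
$$E_{m,n}+|W_{m,n}|\lesssim K^2\qquad(0\le m,n\le N,\ |m-n|\le\ell).$$
For $0\le j\le N-\ell$, put
$$I_j=\{j+1,\dots,j+\ell\},\qquad S_j=\sum_{m,n\in I_j}mn\,s_{m,n},\qquad Z_j=\sum_{n\in I_j}\|z_n\|.$$
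Sum (3.3) over $I_j\times I_j$ and then over $j$. The terms in $W$ telescope, and $\|\sum_{n\in I_j}z_n\|^2=E_{j,j+\ell}$. Hence
$$\sum_jS_j\lesssim\ell^2K^2+cNK^2\lesssim cN\ell^2.\tag{3.8}$$

With $\phi_n=2\langle x_n,g_n\rangle-\|g_n\|^2$, we have
$$s_{m,n}=\phi_m+\phi_n-2\langle x_m,g_n\rangle+2\langle g_m,(1+c)g_n-x_n\rangle.$$
So the nonnegative matrix $(mn\,s_{m,n})_{m,n\in I_j}$ has rank at most $\min\{\ell,2d+2\}$. Its diagonal entries are $2c\|z_n\|^2$. Lemma 6 gives $2cZ_j^2\le\min\{\ell,2d+2\}S_j$. Moreover, $mn\,s_{m,n}\ge2\varepsilon\|z_m\|\|z_n\|$ gives $2\varepsilon Z_j^2\le S_j$. By (3.8),
$$\sum_jZ_j^2\lesssim N\ell^2\min\{K,d,c/\varepsilon\}.$$

Each $n$ with $\ell\le n\le N-\ell+1$ lies in exactly $\ell$ blocks. The other indices number at most $2\ell$, and their contribution to $\sum_{n\le N}\|z_n\|$ is $\lesssim K^{3/2}\lesssim N$. By the Cauchy–Schwarz inequality,
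$$\sum_{n=1}^N\|z_n\|\lesssim N+\frac1\ell\sum_jZ_j\lesssim N+N\sqrt{\min\{K,d,c/\varepsilon\}}.$$
This proves (3.2). □

**Theorem 9** *Let $T:C\to C$ be generalized hybrid with $F(T)\neq\emptyset$, and let $c$ be as in Lemma 4. Then the iteration (1.3) with $\alpha_n=1/(n+1)$ satisfies*
$$\|x_n-Tx_n\|\le12\max\{1,c^2\}\,R\,\max\Bigl\{\frac1n,\frac{c^{1/4}}{n^{3/4}}\Bigr\},\quad\forall n\ge1.$$
*In particular, $\|x_n-Tx_n\|\le12Rn^{-3/4}$ if $T$ is nonspreading or hybrid.*

*Proof* By Lemma 4, we can apply (3.1) with $g_n=x_n-Tx_n$, $\varepsilon=0$ and $p=P_{F(T)}u$. □

The exponent $3/4$ cannot be improved. The mapping in the next theorem does not depend on the parameters, so the bound also applies when they are chosen adaptively.

**Theorem 10** *There are a nonspreading mapping $T:\ell^2\to\ell^2$ with $F(T)=\{0\}$ and a unit vector $u$ such that, for every real sequence $\{\alpha_n\}$, the iteration (1.3) satisfies*
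$$\|x_n-Tx_n\|\ge n^{-3/4},\quad\forall n\ge1.$$

*Proof* Write $\ell^2=\mathbb Ru\oplus H_1\oplus H_2\oplus\cdots$, where $H_i$ has an orthonormal basis $\{e_{i,k}\}_{k\ge0}$. Define a linear isometry $U$ by $Uu=-u$ and $Ue_{i,k}=e_{i,k+1}$, and put $J=\frac12(I+U)$. If the component of $x$ in some $H_i$ is zero, take the least such $i$ and put $w(x)=\|x-Jx\|e_{i,0}$. Otherwise put $w(x)=0$. Define
$$Tx=Jx+w(x),\qquad G=I-T.$$

The vector $w(x)$ is orthogonal to $x-Jx$ and to the range of $U$. Hence
$$\|Gx\|^2=\|x-Jx\|^2+\|w(x)\|^2\ge2\|w(x)\|^2 .$$
Since $x-2Gx=Ux+2w(x)$, identity (2.2) gives
$$s_1(x,Gx;y,Gy)=\|Gx\|^2+\|Gy\|^2-2\|w(x)-w(y)\|^2\ge4\langle w(x),w(y)\rangle\ge0.$$
Thus $T$ is nonspreading. Also $F(T)=F(U)=\{0\}$.

Put $a_1=1$, $a_{n+1}=\alpha_n$ and $\pi_{t,n}=\prod_{j=t+1}^n(1-a_j)$. Since $Ju=0$, induction gives
$$x_n=a_nu+\sum_{t=1}^{n-1}\pi_{t,n}J^{n-1-t}w(x_t).$$
The nonzero terms of the sum lie in distinct subspaces $H_i$, because each new term is placed in a subspace in which the current iterate vanishes. As the sum is finite, $\|Gx_n\|^2=2r_n$, where $r_n=\|x_n-Jx_n\|^2=\|w(x_n)\|^2$.

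Let $\gamma_k=\|J^ke_{i,0}\|^2=4^{-k}\binom{2k}{k}$. The parallelogram law gives $\|v-Jv\|^2=\|v\|^2-\|Jv\|^2$ for all $v$. Therefore
$$r_n=a_n^2+\sum_{t=1}^{n-1}(\gamma_{n-t-1}-\gamma_{n-t})\pi_{t,n}^2r_t.$$
From $\sum_k\gamma_kz^k=(1-z)^{-1/2}$, we get $\sum_{j=1}^k(\gamma_{j-1}-\gamma_j)\gamma_{k-j}=\gamma_k$ for $k\ge1$. It follows by induction that
$$r_n=\sum_{t=1}^n\gamma_{n-t}(a_t\pi_{t,n})^2.$$
Now $\sum_{t=1}^na_t\pi_{t,n}=1$, $\gamma_0=1$ and $\gamma_k\ge1/(2\sqrt k)$ for $k\ge1$. By the Cauchy–Schwarz inequality,
$$1\le r_n\sum_{k=0}^{n-1}\gamma_k^{-1}\le2n^{3/2}r_n=n^{3/2}\|Gx_n\|^2.\qquad\square$$

Next we determine the joint effect of the constant $c$, the dimension and the averaging.

**Theorem 11** *Let $0\le c\le c_0$, $0\le\beta\le\frac12$, $d=\dim H\le\infty$ and $N\ge1$. Put*
$$\Theta=1+\min\{\sqrt{cN},\ d,\ c/\beta\}.$$

(i) *If $T:C\to C$ satisfies (1.2) and $F(T)\ne\emptyset$, then (1.4) with $\alpha_n=1/(n+1)$ and $\beta_n=\beta$ satisfies*
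$$\min_{n\le N}\|x_n-Tx_n\|\le\frac2{N^2}\sum_{n=1}^Nn\|x_n-Tx_n\|\lesssim\frac{R\sqrt\Theta}{N}.$$

(ii) *For any $\{\alpha_n\}\subset[0,1)$ and $\{\beta_n\}\subset[0,\beta]$, there are $T:H\to H$ satisfying (1.2) with $T0=0$, and $u\notin F(T)$, such that (1.4) satisfies*
$$\min_{n\le N}\|x_n-Tx_n\|\gtrsim\frac{\|u\|\sqrt\Theta}{N}\ge\frac{R\sqrt\Theta}{N}.$$

*Proof* (i) Put $h=1-\beta$ and $c'=(c+\beta)/h$. Direct expansion gives
$$s_{c'}(x,hg;x',hg')=h\,s_c(x,g;x',g')+h\beta(\|g\|^2+\|g'\|^2).\tag{3.9}$$
Thus Lemma 8 applies to $g_n=h(x_n-Tx_n)$ and $p=P_{F(T)}u$, with the constant $c'\le2c_0+1$ and $\varepsilon=\beta/h$. We have $c'/\varepsilon=1+c/\beta$. If $\beta\le c$, then $c'\le4c$; if $\beta>c$, then $c'/\varepsilon\le2$. In either case $\min\{\sqrt{c'N},d,c'/\varepsilon\}\le2\Theta$, and (3.2) proves (i).

(ii) If $\Theta<5$, use the mapping $T_{1/N}$ of Section 2. Otherwise $c>0$, and $\ell=\lfloor(\Theta-1)/2\rfloor$ satisfies
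$$\ell\ge2,\qquad\ell+2\le d,\qquad\ell^2\le cN,\qquad\beta\le c/\ell,\qquad\Theta\le4\ell.$$
Put $a_0=0$, $a_1=1$ and $a_{n+1}=\alpha_n$ for $n\ge1$. We add three trajectories.

The first is the basic trajectory (2.8). The second lies in $\mathbb R$ and has anchor $1$ and $g_n=x_n$. It satisfies $x_n\ge a_n$, and its slacks are
$$(x_m-x_n)^2+2cx_mx_n\ge\min\{1,c\}(a_m^2+a_n^2).$$
The sum of the slacks of these two trajectories is therefore
$$\gtrsim c(N^{-2}+a_m^2+a_n^2)\gtrsim\frac cN\Bigl(\frac1N+a_m+a_n\Bigr).\tag{3.10}$$

The third lies in $\mathbb R^\ell$ and has anchor $0$. Let $\omega_n$ be the vector whose $j$th coordinate is the fractional part of $(n-j)/\ell$. For $n\ge1$, put
$$x_n=(1-a_n)\omega_{n-1},\qquad g_n=\frac{x_n-\omega_n}{1-\beta_n}.$$
To estimate its slacks, we compare $(x_n,g_n)$ with $(\omega_{n-1},f_n)$, where $f_n=\omega_{n-1}-\omega_n$. At index $0$ we keep the pair $(0,0)$.

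The vector $f_n$ has coordinate $1-1/\ell$ at $j\equiv n\pmod\ell$, and $-1/\ell$ elsewhere. One fixed cyclic permutation of the coordinates maps each $\omega_{n-1}$ to $\omega_n$. So, by (2.1), the value of $s_c$ on the comparison pairs is $2c\langle f_m,f_n\rangle\ge-2c/\ell$ for $m\ge1$, and $0$ for $m=0$.

All coordinates of $x_n,g_n,\omega_{n-1},f_n$ have modulus at most $2$. In the $1$-norm,
$$\|x_n-\omega_{n-1}\|_1\le\ell a_n,\qquad\|g_n-f_n\|_1=\frac{\|\beta_nf_n-a_n\omega_{n-1}\|_1}{1-\beta_n}\le4\beta+2\ell a_n.$$
Since $s_c$ is a linear combination of inner products and $\beta\le c/\ell$, the third trajectory satisfies
$$-s_{m,n}\lesssim\frac c\ell+\ell(a_m+a_n).$$

Multiply this trajectory by $\eta=\kappa\sqrt\ell/N$. Since $\ell^2\le cN$, its slacks then satisfy
$$-s_{m,n}\lesssim\kappa^2\,\frac cN\Bigl(\frac1N+a_m+a_n\Bigr).$$
By (3.10), we can choose $\kappa>0$, depending only on $c_0$, so that $\eta\le1$ and the orthogonal sum of the three trajectories has positive slacks.

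This sum lies in $\mathbb R^{\ell+2}$, which we embed in $H$, and its anchor has norm $\sqrt2$. For $n\geq1$, its vector $g_n$ has one coordinate at least $a_n$, from the second trajectory. It has another at least $\eta(1-a_n)/2$, from coordinate $j\equiv n$ of the third. Thus $\|g_n\|\ge\eta/3\gtrsim\sqrt\Theta/N$, and Lemma 7 completes the proof. □

Taking $\beta=0$ and $d=\infty$ shows that Theorem 9 has the exact order for each class (1.2), uniformly in $0\le c\le c_0$. The passage from the order $n^{-1}$ to the order $n^{-3/4}$ takes place when $n$ is of order $1/c$.

The minimum in Theorem 11(i) cannot be replaced by the last residual. In fact, no prescribed parameters give the order $1/N$ there.

**Theorem 12** *Let $\dim H=\infty$ and $\delta=\frac14\log_2(1+2^{-11})>0$. For any $N\geq1$ and $\{\alpha_n\},\{\beta_n\}\subset[0,1)$, there are a nonspreading mapping $T:H\to H$ with $T0=0$ and a unit vector $u$ such that (1.4) satisfies*
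$$\|x_N-Tx_N\|\ge\tfrac18N^{-1+\delta}.$$

*Proof* For $N<4$, use $T_{1/N}$. Let $N\ge4$, $k=\lfloor\frac12\log_2N\rfloor$ and $h_n=1-\beta_n$. Going backward from the index $N-1$, form consecutive blocks $I_1,\dots,I_k$. Close $I_j$ as soon as $\tau_j=\sum_{n\in I_j}h_n\ge2^j$, and stop if the positive indices run out. Since $\tau_j\le2^j+1$,
$$\tau_1+\dots+\tau_j\le3\cdot2^j\le3\sqrt N.\tag{3.11}$$
Let $r$ be the least index used, and put $\pi=\prod_{n=r}^{N-1}(1-\alpha_n)$.

*Case 1: The indices run out, or $\pi<\frac12$.* Use $T_\varepsilon$ with $\varepsilon=1/(8\sqrt N)$. Either $t_r=t_1=1$ or $\pi<\frac12$, so (2.7) gives
$$1-t_N\le\pi(1-t_r)+3\varepsilon\sqrt N\le\tfrac78 .$$
Hence the last residual equals $\varepsilon$, which suffices.

*Case 2: All $k$ blocks are complete and $\pi\ge\frac12$.* Put $B_j=N^{-2}(1+2^{-11})^{k-j}$ for $0\le j\le k$. For $1\le j\le k$, choose $\rho_j>0$ and $\zeta_j\in\mathbb C$ with
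$$\rho_j^2=2^{j-4}B_j,\qquad\operatorname{Re}\zeta_j=|\zeta_j|^2=2^{-j-3}.$$
Define the $j$th trajectory in $\mathbb C=\mathbb R^2$, with anchor $0$, by $g_n=\zeta_jx_n-w_n$. Here $w_n=0$ for $n\notin I_j$. For $n\in I_j$, the number $w_n$ has modulus $\rho_j/\tau_j$ and the same argument as $(1-h_n\zeta_j)x_n$, or any argument if $x_n=0$. Then
$$|x_{n+1}|=(1-\alpha_n)\bigl(|1-h_n\zeta_j||x_n|+h_n|w_n|\bigr),\qquad1-2^{-j-2}h_n\le|1-h_n\zeta_j|^2\le1.$$
Thus $|x_n|\le\rho_j$ for all $n$. By (3.11), the product of the factors $|1-h_n\zeta_j|$ over $I_1\cup\dots\cup I_j$ is at least $\frac12$. Hence, for $\max I_j<n\le N$,
$$|x_n|\ge\rho_j/4,\qquad|g_n|^2\ge2^{-11}B_j=B_{j-1}-B_j.\tag{3.12}$$

To estimate the slacks, put $v=x_m-x_n$ and $w=w_m-w_n$. We have $|v|\le2\rho_j$, $|w|\le\rho_j$ and $|2\zeta_j-1|=1$. Therefore
$$\langle(1-\zeta_j)v+w,\zeta_jv-w\rangle=\langle w,(2\zeta_j-1)v\rangle-|w|^2\ge-3\rho_j|w|.$$
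By (2.3),
$$s_{m,n}\ge(|g_m|^2-6\rho_j|w_m|)+(|g_n|^2-6\rho_j|w_n|).\tag{3.13}$$
The loss $6\rho_j|w_n|$ is at most $\frac38B_j$ for $n\in I_j$, and it is zero otherwise.

Now take the orthogonal sum of these $k$ trajectories and the basic trajectory. By (2.8), the latter satisfies $s_{m,n}\ge g_m^2+g_n^2$. By (3.12), the sum satisfies $\|g_n\|^2\ge B_j$ for $n\in I_j$, and $\|g_N\|^2\ge B_0$. The blocks are disjoint, so (3.13) shows that its slacks are at least $\frac58(\|g_m\|^2+\|g_n\|^2)>0$. Its anchor is a unit vector and $B_0\ge\frac12N^{-2+2\delta}$. Lemma 7 gives the result. □

**Remark** For fixed $\beta_n=\beta\in(0,1)$ and $\alpha_n=1/(n+1)$, relations (3.1) and (3.9) still give a last residual of order at most $N^{-3/4}$. We do not determine the exact last-iterate exponent in this case. For nonspreading mappings in infinite dimensions, our results place it between $3/4$ and $1-\delta$.

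## 4 Applications

Lemma 5 also gives a short proof that the averaging in Theorem 2 can be omitted when only convergence is wanted.

**Theorem 13** *Suppose that $T:C\to C$ satisfies (1.2) with $c>0$ and that $F(T)\ne\emptyset$. If $\{\alpha_n\}\subset[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (1.3) converges strongly to $P_{F(T)}u$. Consequently, Theorem 1 holds for every generalized hybrid self-mapping of $C$ with a fixed point.*

*Proof* Put $p=P_{F(T)}u$. All $x_n$ and $Tx_n$ lie within distance $R$ of $p$. Hence $x_{n+1}-Tx_n\to0$ and $\|x_m-x_n\|^2\le\Delta:=4R^2$.

Fix $N\geq1$. Choose $n_i\to\infty$ such that the limits
$$e_{m,n}=\lim_{i\to\infty}\|x_{n_i+m}-x_{n_i+n}\|^2,\qquad0\le m\le n\le N,$$
exist and $e_{N-1,N}=\limsup_n\|x_{n+1}-x_n\|^2$. By (1.2) and (2.4), $Le\le0$. Put
$$\Phi_{m,n}=(m+n)e_{m,n}-(1+c)\Delta(n-m).$$
Then $\Phi_{n,n}=0$, $D\Phi_{0,n}\le0$ and
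$$L\Phi_{m,n}=(m+n-1)Le_{m,n}+(1+c)e_{m,n}+(1-c)e_{m-1,n-1}\le(2+c)\Delta.$$
Lemma 5 yields
$$(2N-1)e_{N-1,N}\le(1+c)\Delta+\frac{3(2+c)\Delta}{c}\max\{1,\sqrt{cN}\}.$$
Letting $N\to\infty$, we get $x_{n+1}-x_n\to0$, and so $x_n-Tx_n\to0$.

Thus every weak cluster point of $\{x_n\}$ is fixed, and $\limsup_n\langle u-p,x_n-p\rangle\le0$. Moreover,
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle.$$
Since $\sum\alpha_n=\infty$, it follows that $x_n\to p$; see [8, Lemma 5]. The last assertion follows from Lemma 4, the case $c=0$ being Theorem 1 itself. □

We turn to equilibrium problems. A bifunction $f:C\times C\to\mathbb R$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. A point $p\in C$ is an *equilibrium* of $f$ if $f(p,y)\ge0$ for all $y\in C$.

In the next theorem, the resolvent of $f$ is computed only up to a fixed relative error, of the type introduced by Solodov and Svaiter [21]. Rates for related inexact anchored methods are known under weighted summability of the errors [22], and under a different relative test involving an extrapolated point [23].

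**Theorem 14** *Let $f$ be monotone with an equilibrium $p$, and let $r>0$, $0\le\theta\le1$ and $x_1=u\in H$. Suppose that $y_n\in C$ and $x_n\in H$ satisfy, for all $n\geq1$,*
$$rf(y_n,y)+\langle y-y_n,y_n-x_n\rangle\ge-\frac\theta2\|x_n-y_n\|^2,\quad\forall y\in C,$$
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}y_n.$$
*Then, for every $N\geq1$, we have $\|x_N-y_N\|\le12\|u-p\|N^{-3/4}$ and, with an absolute implied constant,*
$$\min_{n\le N}\|x_n-y_n\|\lesssim\frac{\|u-p\|}{N}\sqrt{\min\Bigl\{\sqrt N,\ \dim H,\ \frac1{1-\theta}\Bigr\}}.$$

*Proof* Put $g_n=x_n-y_n$. Test the $m$th inequality at $y_n$ and the $n$th at $y_m$. Adding them and using monotonicity, we get
$$2\langle y_m-y_n,g_m-g_n\rangle\ge-\theta(\|g_m\|^2+\|g_n\|^2).$$
By (2.3), $s_1(x_m,g_m;x_n,g_n)\ge(1-\theta)(\|g_m\|^2+\|g_n\|^2)$. Since $f(y_n,p)\le-f(p,y_n)\le0$, testing at $p$ gives $2\langle y_n-p,g_n\rangle\ge-\|g_n\|^2$. This says that $\|y_n-p\|\le\|x_n-p\|$. Apply Lemma 8 with $c=1$ and $\varepsilon=1-\theta$. □
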